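\documentclass[onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[colorlinks]{hyperref}
\newcommand\coker{\mathop{\rm coker}}
\newcommand\RR{\mathbb R}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assm}[lemma]{Assumption}

\begin{document}

\title{How perfect is robust perfect adaptation?\\
Towers of buffering structures and the order of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust perfect adaptation is a statement about constant disturbances, and dilution typically destroys it. We ask how large the error becomes when rate parameters drift at a small speed $\epsilon$ or the species are diluted at a small rate $\mu$. For deterministic reaction networks near linearly stable positive steady states, and for generic kinetics, we show that the network alone determines the exponent. The error is of $m$th order in $\epsilon+\mu$ for all such stable kinetics if and only if a tower of $m$ nested buffering structures, each stoichiometrically able to fill the previous one, separates the disturbed reactions from the outputs. The disturbances may have finite amplitude. This criterion is the zero-index case of a min--max formula that gives all generic orders of vanishing of a multi-input multi-output response in terms of influence indices, and computes them in polynomial time. We then determine the cost of kinetics-independent adaptation of order $m$ to disturbances that act directly on $d$ outputs. If each reaction consumes at most $p\ge2$ species, the least possible number of additional species is exactly $m(d+\lceil d/(p-1)\rceil)$. For $m\ge2$, stability can never be kinetics-independent as well: rescaling the dependence of the rates on one output always produces an oscillatory instability.
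\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context and motivation}

A biochemical network shows robust perfect adaptation (RPA) when some steady-state concentrations do not depend on some parameters, with no fine-tuning. Rate laws inside cells are seldom known, so the RPA properties that hold for every choice of kinetics are of special interest. Okada and Mochizuki~\cite{OM16,OM17} found that the steady-state effect of a perturbation stays inside any \emph{buffering structure} that contains it. This is an output-complete subnetwork whose \emph{influence index} $\lambda$ is zero. Hirono, Gupta and Khammash~\cite{HGK} showed that buffering structures account for all kinetics-independent RPA, and attached integrators to each of them. They also showed that an output-complete subnetwork of positive index confines the outside concentrations to a manifold of dimension $\lambda$. Related descriptions of the pattern of steady-state influence appear in Refs.~\cite{BF18,YHOM24}. Most recently, Kuhrs, Telek and Vassena~\cite{KTV} derived this pattern and the lattice of buffering structures from Murota's theory of mixed matrices; see also Ref.~\cite{Avram}.

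These results say whether an output adapts. They do not distinguish between two outputs that both adapt. Yet the parameters of a cell drift, and growth dilutes its molecules and makes its integrators leak~\cite{QDV}. A general perturbation argument then bounds the error only to first order in the speed of the drift or the rate of dilution. Linear control theory knows how to do better: $m$ integrators in series give a zero of order $m$ at zero frequency~\cite{FW76}. Transfer functions have long been used to detect adaptation in reaction networks~\cite{Ingalls,DUR08}, and particular controller motifs have been tested against growing disturbances~\cite{Fjeld}.

This suggests a question that, to our knowledge, has not been posed. \emph{To what order does the structure of a network force it to adapt, and what does each further order cost?} Higher orders occur in very ordinary chemistry. Consider an enzyme that is synthesized, is degraded in its free form, and converts a substrate supplied at a constant rate. Both the complex and the free enzyme adapt perfectly to the binding rate constant. Under dilution at rate $\mu$, the complex feels this constant at order $\mu$, but the free enzyme feels it only at order $\mu^2$, whatever the rate laws are (Sec.~\ref{sec:enzyme}).

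\subsection{Main results and structure of the paper}

We consider deterministic networks with arbitrary smooth kinetics and a linearly stable positive steady state. Conserved quantities are allowed, and the disturbances act on rate parameters. Let $P$ be the set of disturbed reactions and $O$ the set of output species. For generic kinetics, the transfer matrix from $P$ to $O$ vanishes at zero frequency to orders $\sigma_1\le\sigma_2\le\cdots$ in its different directions. We call $\nu=\sigma_1$ the \emph{order of adaptation}. Kinetics-independent RPA is the statement $\nu\ge1$.

We extend the influence index to an index $\Lambda$ of \emph{towers} $\gamma_0\subset\dots\subset\gamma_{m-1}$ of output-complete subnetworks, and prove that
\begin{equation}
\sum_l\max(m-\sigma_l,0)=\min\Lambda(\gamma_0,\dots,\gamma_{m-1}),
\label{eq:intro}
\end{equation}
where the towers contain $P$ and avoid $O$ (Theorem~\ref{thm:minmax}). For $m=1$, this is a converse to the law of manifold localization of Ref.~\cite{HGK}. The case $\Lambda=0$ shows that $\nu$ is the greatest height of a tower of buffering structures, each able to fill the previous one, between $P$ and $O$ (Theorem~\ref{thm:order}).

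The order also governs the nonlinear system. Let the parameters move at speed $\epsilon$ over a finite range along a stable branch of steady states. Let the species be diluted at rate $\mu$, with a feed maintaining any conserved totals. After a transient, the effect of the disturbance on the outputs is $O((\epsilon+\mu)^\nu)$, and this exponent is exact for generic kinetics (Theorem~\ref{thm:finite}).

Two further results concern \emph{loads}, meaning disturbances that produce or remove the outputs directly. Suppose that $d$ outputs reject loads to order $m$ independently of the kinetics, and that each reaction consumes at most $p$ species. Then $p\ge2$, the network contains $md$ independent antithetic integrators, and it has at least $m(d+\lceil d/(p-1)\rceil)$ species besides the outputs. Stable mass-action systems attain this bound for all $d,m\ge1$ and $p\ge2$ (Theorem~\ref{thm:size}). Finally, first-order rejection of a load is compatible with stability for all increasing kinetics, whereas second-order rejection never is (Theorem~\ref{thm:unstable}).

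Some of the tools are classical. Generic orders of structured transfer matrices can be computed by weighted matching and matroid algorithms~\cite{MvdW,Murota}, and Ref.~\cite{Reissig} treats the associated Toeplitz ranks for matrices with independent entries. We use that approach, with a determinant expansion of the kind known as child selections~\cite{BF18}. The case $m=1$ of Eq.~\eqref{eq:intro} is close to Murota's rank formula for layered mixed matrices, whose surplus function is identified with $\lambda$ in Ref.~\cite{KTV}. Our contribution is to identify the dual optimum at every order with a tower of subnetworks, including in the presence of conservation laws, and to use the towers to prove the nonlinear estimate and the sharp size bound. The antithetic motif is due to Ref.~\cite{BGK16}. Its necessity for one output at first order was shown, in different settings, in Refs.~\cite{Aoki,GK22,HGK}, and two-output controllers were designed in Ref.~\cite{Alexis}.

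Section~\ref{sec:setting} defines the order of adaptation. Section~\ref{sec:towers} proves the min--max formula and gives examples. Section~\ref{sec:finite} treats finite disturbances, and Sec.~\ref{sec:cost} treats size and stability. Section~\ref{sec:concl} concludes. A standard tracking estimate is proved in the Appendix.

\section{Chemical reaction systems and the order of adaptation}\label{sec:setting}

\subsection{Chemical reaction systems}

A network $\Gamma=(V,E)$ has $M$ species $v_i$ and $N$ reactions $e_A$, which we often identify with their indices. We write $i\vdash A$ if $v_i$ is a reactant of $e_A$. Catalysts and inhibitors count as reactants and appear on both sides. The stoichiometric matrix $S$ has columns $S_A$, and
\begin{equation}
S_{iA}<0\implies i\vdash A .
\label{eq:consume}
\end{equation}
When $S_{iA}<0$, we say that $e_A$ \emph{consumes} $v_i$. Put $W\coloneqq{\rm im}\,S$ and $\rho\coloneqq\dim W$. For a set $I$ of species or reactions, $\RR^I$ is the space of vectors supported in $I$. The unit vector of species $i$ is $\bm u_i$.

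A \emph{kinetics} assigns to each reaction a smooth positive rate $r_A(\bm x;k_A)$ on the positive orthant. It depends on $x_i$ only if $i\vdash A$, and satisfies $\partial r_A/\partial k_A\ne0$. The dynamics is $\dot{\bm x}=S\bm r$. At a steady state $\bar{\bm x}$, we set
\begin{equation}
R_{Ai}\coloneqq\frac{\partial r_A}{\partial x_i},\qquad J\coloneqq SR|_W:W\to W .
\end{equation}
A kinetics, together with a positive steady state, is \emph{admissible} if all eigenvalues of $J$ have negative real parts. The following is assumed throughout.

\begin{assm}[Stability]\label{assm}
The network has an admissible kinetics.
\end{assm}

\subsection{Order of adaptation}

The linear response of the concentrations to disturbances of the rates has the transfer matrix
\begin{equation}
G(s)=(s-SR)^{-1}S=(s-J)^{-1}S=-\sum_{n\ge0}s^nJ^{-n-1}S .
\label{eq:G}
\end{equation}
Fix nonempty sets $P\subset E$ and $O\subset V$, and let $G_{OP}$ be the corresponding block. Multiplication on both sides by matrices that are analytic and invertible at $s=0$ brings $G_{OP}$ to its local Smith form. This form is diagonal, with entries $s^{\sigma_l}$, where $0\le\sigma_1\le\sigma_2\le\cdots$ and $s^\infty\coloneqq0$. The sum $o_l\coloneqq\sigma_1+\dots+\sigma_l$ is the least order of vanishing of an $l\times l$ minor, and $o_0=0$. The real-linear map $\bm w(s)\mapsto G_{OP}(s)\bm w(s)$, on power series taken modulo $s^m$, therefore has rank
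\begin{equation}
h_m=\sum_l\max(m-\sigma_l,0)=\max_{l\ge0}\,(lm-o_l).
\label{eq:h}
\end{equation}

Let $O'\subset V$ and $P'\subset E$ both have $l\ge0$ elements. Form $H_{O'P'}$ from $s-SR$ by replacing the columns indexed by $O'$ with the vectors $S_A$, $A\in P'$. Multiplying by $(s-SR)^{-1}$ and taking determinants gives
\begin{equation}
\det H_{O'P'}=\pm\,s^{M-\rho}\det(s-J)\,\det G_{O'P'}(s).
\label{eq:cramer}
\end{equation}
The left side is a polynomial in $s$ and the variables $R_{Ai}$ with $i\vdash A$. We call $R$ \emph{generic} if, for each of these finitely many polynomials that is not zero, the coefficient of its lowest power of $s$ does not vanish at $R$. The $\sigma_l$ are the same for all generic $R$.

Every admissible kinetics has arbitrarily small admissible deformations with generic $R$. Indeed, multiplying $r_A$ by $\prod_{i\vdash A}(x_i/\bar x_i)^{\alpha_{Ai}}$ preserves the steady state and shifts each $R_{Ai}$ independently.

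\begin{definition}[Order of adaptation]
The \emph{adaptation exponents} of $(P,O)$ are the values of $\sigma_l$ for generic $R$. The \emph{order of adaptation} $\nu(P,O)$ is the smallest of them.
\end{definition}

Thus $\nu(P,O)\ge m$ if and only if $G_{OP}(s)=O(s^m)$ for every admissible kinetics. In that case the linearized system asymptotically rejects polynomial disturbances of degree less than $m$.

No other frequency needs to be considered. Multiplying all rates by $t>0$ preserves admissibility and turns $G(s)$ into $t^{-1}G(s/t)$. Hence an entry that vanishes at a fixed imaginary $s_0\ne0$ for all admissible kinetics vanishes identically. It is also enough to treat species as outputs. To observe a flux, add a new product to its reaction and let that product decay.

\section{Characterization of the order of adaptation}\label{sec:towers}

\subsection{Towers of subnetworks}

A subnetwork is a pair $\gamma=(V_\gamma,E_\gamma)$ of subsets. It is \emph{output-complete} if $i\in V_\gamma$ and $i\vdash A$ imply $A\in E_\gamma$. We associate with it two subspaces of $W$,
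\begin{equation}
X_\gamma\coloneqq W\cap\RR^{V_\gamma},\qquad U_\gamma\coloneqq S\,\RR^{E_\gamma}.
\end{equation}
The first consists of the possible changes of concentration that are confined to $\gamma$. The second consists of the changes that the reactions of $\gamma$ can cause. Since $X_\gamma$ is the orthogonal complement in $\RR^{V_\gamma}$ of the projection $P^0_\gamma(\coker S)$ of the conserved quantities, the influence index of Refs.~\cite{OM17,HGK} can be written as
\begin{equation}
\lambda(\gamma)=|E_\gamma|-\dim(\ker S\cap\RR^{E_\gamma})-|V_\gamma|+\dim P^0_\gamma(\coker S)
=\dim U_\gamma-\dim X_\gamma .
\end{equation}
Output-completeness gives
\begin{equation}
JX_\gamma\subset U_\gamma .
\label{eq:JX}
\end{equation}
As $J$ is invertible, $\lambda(\gamma)\ge0$. Equality defines a \emph{buffering structure}, and means that $JX_\gamma=U_\gamma$.

\begin{definition}[Tower]
A \emph{tower of height $m$} is a sequence $\bm\gamma=(\gamma_0\subset\dots\subset\gamma_{m-1})$ of output-complete subnetworks, with repetitions allowed. We write $V_j,E_j,X_j,U_j$ for the data of $\gamma_j$, and put $V_{-1}=\emptyset$ and $X_{-1}=0$. The tower \emph{separates} $P$ from $O$ if $P\subset E_0$ and $O\cap V_{m-1}=\emptyset$. Its \emph{index} is
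\begin{equation}
\Lambda(\bm\gamma)\coloneqq\sum_{j=0}^{m-1}\lambda_j,\qquad
\lambda_j\coloneqq\dim(U_j+X_{j-1})-\dim X_j .
\label{eq:Lambda}
\end{equation}
A tower of index zero is a \emph{buffering tower}.
\end{definition}

We have $\lambda_j\ge\lambda(\gamma_j)\ge0$. A tower is therefore a buffering tower exactly when every $\gamma_j$ is a buffering structure and
\begin{equation}
X_{j-1}\subset U_j\quad\text{for all }j.
\label{eq:fill}
\end{equation}
This is the sense in which $\gamma_j$ can fill $\gamma_{j-1}$. When the parameters drift, the species of $\gamma_{j-1}$ take up or release material. Condition~\eqref{eq:fill} says that this exchange acts as a disturbance of reactions in $\gamma_j$, where it is buffered in turn.

\subsection{A min--max formula}

\begin{theorem}[Adaptation exponents and towers]\label{thm:minmax}
Let $P\subset E$ and $O\subset V$ be nonempty, and let $m\ge1$. The adaptation exponents satisfy
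\begin{equation}
\sum_l\max(m-\sigma_l,0)=\min\{\Lambda(\bm\gamma)\mid\bm\gamma\text{ has height $m$ and separates $P$ from $O$}\}.
\end{equation}
For an admissible kinetics that is not generic, $h_m$ is at most the right side.
\end{theorem}

We use Frank's weight-splitting theorem~\cite{Frank}. Let two matroids on a finite set have a common base, let $w$ be an integer weight function, and let $\mathcal B$ be a common base of least weight. Then $w=w_1+w_2$ for integer functions $w_1,w_2$ such that $\mathcal B$ has least $w_1$-weight among the bases of the first matroid and least $w_2$-weight among the bases of the second. The base and the splitting can be found in polynomial time.

\begin{proof}
\emph{Upper bound.} Fix an admissible kinetics and a separating tower. For $\bm w(s)=\sum_j\bm w^js^j$ with $\bm w^j\in\RR^P$, write $G(s)\bm w(s)=\sum_j\bm\xi^js^j$. Then $\bm\xi^j\in W$ and
\begin{equation}
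J\bm\xi^j=\bm\xi^{j-1}-S\bm w^j,\qquad\bm\xi^{-1}=\bm0 .
\end{equation}
Let $\mathcal L$ be the vector space of the tuples $(\bm\xi^j\bmod X_j)_{0\le j<m}$ obtained in this way. Every $X_j$ vanishes on $O$, so the tuple determines $G_{OP}\bm w$ modulo $s^m$. Hence $h_m\le\dim\mathcal L$.

Suppose that the entries $0,\dots,j-1$ of a tuple vanish. Then $\bm\xi^{j-1}\in X_{j-1}$. Since $S\bm w^j\in U_j$, we get $\bm\xi^j\in J^{-1}(U_j+X_{j-1})$. By Eq.~\eqref{eq:JX}, this space contains $X_j$, with codimension $\lambda_j$. So entry $j$ ranges over a space of dimension at most $\lambda_j$. Summing over $j$ gives $\dim\mathcal L\le\Lambda(\bm\gamma)$.

\emph{A weighted matroid problem.} For each species $i$, form a set $\Omega_i$ of elements, each carrying a vector in $\RR^M$ and a weight $w$:
\begin{enumerate}
\item[(a)] one element with vector $\bm u_i$ and weight $1$;
\item[(b)] for each $A$ with $i\vdash A$, an element with vector $S_A$ and weight $0$;
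\item[(c)] if $i\in O$, then for each $A\in P$, an element with vector $S_A$ and weight $-m$.
\end{enumerate}
On the disjoint union of the $\Omega_i$, take the matroid whose bases contain one element of each $\Omega_i$, and the linear matroid of the vectors. The elements of type (a) form a common base. Let $\mathcal B=\{b_i\}_{i\in V}$, with $b_i\in\Omega_i$, be a common base of least weight. We shall find a separating tower with
\begin{equation}
h_m\ \ge\ M-\rho-w(\mathcal B)\ \ge\ \Lambda(\bm\gamma)
\label{eq:sandwich}
\end{equation}
for generic $R$. Together with the upper bound, this proves the theorem.

\emph{The first inequality.} Suppose that $\mathcal B$ has $n$ elements of type (a) and $l$ of type (c), so that $w(\mathcal B)=n-lm$. Let $O'$ and $P'$ be the species and the reactions of the elements of type (c). These reactions are distinct, because their vectors are independent. For $i\notin O'$, column $i$ of $H_{O'P'}$ is $s\bm u_i-\sum_{A:\,i\vdash A}R_{Ai}S_A$. Expand the determinant by choosing one summand in each such column. Different choices give different monomials, because $R_{Ai}$ occurs only in column $i$. The choice made by $\mathcal B$ gives a monomial of degree $n$ in $s$. Its coefficient is, up to sign, the determinant of the vectors of $\mathcal B$, which is nonzero. Equation~\eqref{eq:cramer} now gives $o_l\le n-(M-\rho)$ for generic $R$. By Eq.~\eqref{eq:h}, $h_m\ge lm-n+M-\rho$.

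\emph{The second inequality.} Split $w=w_1+w_2$ by Frank's theorem, and put $\ell_i\coloneqq-w_1(b_i)$. Since $b_i$ minimizes $w_1$ on $\Omega_i$,
\begin{equation}
w_2(b)\le w(b)+\ell_i\quad(b\in\Omega_i),\qquad\text{with equality for }b=b_i .
\label{eq:dual}
\end{equation}
By moving an integer constant between $w_1$ and $w_2$, we arrange that $\min_{i\in O}\ell_i=m$. For every $j\in\mathbb Z$, including negative $j$, define
\begin{equation}
V_j\coloneqq\{i\mid\ell_i\le j\},\qquad
F_j\coloneqq{\rm span}\{\text{vectors of the $b$ with }w_2(b)\le j\},\qquad
E_j\coloneqq\{A\mid S_A\in F_j\}.
\end{equation}
Apply Eq.~\eqref{eq:dual} to the three types. Type (a) gives $\RR^{V_{j-1}}\subset F_j$. Type (b) shows that $\gamma_j=(V_j,E_j)$ is output-complete. Type (c), for an $i\in O$ with $\ell_i=m$, gives $P\subset E_0$. Also $O\cap V_{m-1}=\emptyset$. Thus $\bm\gamma=(\gamma_0,\dots,\gamma_{m-1})$ is a separating tower.

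The elements of $\mathcal B$ with $w_2\le j$ span $F_j$, since otherwise an exchange would lower the $w_2$-weight. Therefore
\begin{equation}
-w(\mathcal B)=\sum_i\bigl(\ell_i-w_2(b_i)\bigr)=\sum_{j\in\mathbb Z}\bigl(\dim F_j-|V_j|\bigr),
\label{eq:levels}
\end{equation}
where only finitely many terms are nonzero.

Let $c_j$ be the dimension of the image of $\RR^{V_j}$ in $\RR^M/W$, so that $|V_j|=\dim X_j+c_j$. The space $F_j\cap W$ contains $U_j+X_{j-1}$, and the image of $F_j$ in $\RR^M/W$ has dimension at least $c_{j-1}$. Hence
\begin{equation}
\dim F_j-|V_j|\ \ge\ \bigl[\dim(U_j+X_{j-1})-\dim X_j\bigr]+c_{j-1}-c_j .
\end{equation}
The terms $c_{j-1}-c_j$ sum to $-(M-\rho)$. Each bracket is at least $\lambda(\gamma_j)\ge0$. We discard the brackets with $j<0$ or $j\ge m$, and replace the one with $j=0$ by $\lambda(\gamma_0)$. This gives $-w(\mathcal B)\ge\Lambda(\bm\gamma)-(M-\rho)$, as required.
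\end{proof}

\begin{cor}[Converse of manifold localization]\label{cor:manifold}
For an admissible kinetics with generic $R$, the steady-state values of $O$ locally sweep out a manifold as the parameters of $P$ vary. Its dimension is the least influence index of an output-complete subnetwork that contains $P$ and no species of $O$.
\end{cor}

\begin{proof}
The sensitivity matrix is $G_{OP}(0)\,{\rm diag}(\partial r_A/\partial k_A)$. Its rank is $h_1$, also at nearby parameter values, because genericity is an open condition. Apply the constant rank theorem and Theorem~\ref{thm:minmax} with $m=1$.
\end{proof}

\begin{cor}[Computation]\label{cor:alg}
Every finite adaptation exponent is at most $\rho-1$. All exponents, and optimal towers of heights $1,\dots,\rho$, can be computed from the network in deterministic polynomial time.
\end{cor}

\begin{proof}
The left side of Eq.~\eqref{eq:cramer} has degree at most $M-l$ in $s$, so a finite $o_l$ is at most $\rho-l$. Equality holds in Eq.~\eqref{eq:sandwich}. Thus one weighted matroid intersection on at most $M(2N+1)$ elements gives $h_m$ and an optimal tower. The number of exponents smaller than $m$ is $h_m-h_{m-1}$, with $h_0=0$.
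\end{proof}

\subsection{The canonical tower}

Buffering structures are closed under intersection~\cite{HOMH}. Indeed, $\dim U_\gamma$ is submodular, $\dim X_\gamma$ is supermodular, and $\lambda\ge0$ on the lattice of output-complete subnetworks. For buffering structures $\gamma$ and $\gamma'$, it follows that
\begin{equation}
U_{\gamma\cap\gamma'}=J(X_\gamma\cap X_{\gamma'})=U_\gamma\cap U_{\gamma'} .
\end{equation}
Since $\Gamma$ itself is a buffering structure, the following are well defined. Let $\hat\gamma_0$ be the smallest buffering structure that contains $P$. Let $\hat\gamma_j$ be the smallest buffering structure that contains $\hat\gamma_{j-1}$ and satisfies $\hat U_j\supset\hat X_{j-1}$. We call $(\hat\gamma_j)_{j\ge0}$ the \emph{canonical tower} of $P$.

\begin{theorem}[Order of adaptation and buffering towers]\label{thm:order}
Let $P\subset E$ and $O\subset V$ be nonempty.
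\begin{enumerate}
\item $\nu(P,O)\ge m$ if and only if a buffering tower of height $m$ separates $P$ from $O$.
\item The species of $\hat\gamma_j$ are exactly those with $\nu(P,i)\le j$.
\item If $\nu(P,O)\ge\rho$, then $\nu(P,O)=\infty$. In this case, for any kinetics and a given initial state, the trajectories of the outputs do not depend on the time course of the parameters of $P$.
\item If $1\le\nu(A,i)<\infty$, then some reaction $e_B$ has $\nu(B,i)=\nu(A,i)-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is the case of Theorem~\ref{thm:minmax} in which both sides vanish. By induction on $j$, any buffering tower with $P\subset E_0$ satisfies $\hat\gamma_j\subset\gamma_j$. So a buffering tower of height $j+1$ separates $P$ from $i$ if and only if $i\notin\hat V_j$. This gives Part 2.

In Part 3, Corollary~\ref{cor:alg} gives $\nu=\infty$. The canonical tower then stabilizes at a subnetwork $\gamma$ that avoids $O$ and has $X_\gamma\subset U_\gamma$. These spaces have equal dimension, so $U_\gamma\subset\RR^{V_\gamma}$. The reactions of $\gamma$ thus change no outside species, and the other reactions depend on no inside species. The outside species obey a closed system that contains no parameter of $P$.

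For Part 4, let $P=\{A\}$ and $m=\nu(A,i)$, and take $R$ generic. The tower $(\hat\gamma_1,\dots,\hat\gamma_{m-1})$ shows that $\nu(B,i)\ge m-1$ for all $B\in\hat E_1$; for $m=1$ this is trivial. The vector $\bm\xi=-J^{-1}S_A$ lies in $\hat X_0\subset\hat U_1$, so $\xi_i=0$ and $\bm\xi=\sum_{B\in\hat E_1}c_BS_B$. The identity $(s-J)^{-1}S_A=\bm\xi-s(s-J)^{-1}\bm\xi$ gives $G_{iA}=-s\sum_Bc_BG_{iB}$. Hence one of these $G_{iB}$ has order at most $m-1$.
\end{proof}

By Part 4, an output that adapts to one parameter at a finite order $m\ge2$ adapts to some other parameter at first order only.

\subsection{Examples}

\subsubsection{An enzyme with turnover}\label{sec:enzyme}

Let $v_1$ be a substrate, $v_2$ the complex and $v_3$ the free enzyme. We omit the product:
\begin{equation}
e_1:\emptyset\to v_1,\quad e_2:v_1+v_3\to v_2,\quad e_3:v_2\to v_3,\quad e_4:\emptyset\to v_3,\quad e_5:v_3\to\emptyset .
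\end{equation}
Since $S_2+S_3=-\bm u_1$, the canonical tower of $P=\{e_2\}$ begins with
\begin{equation}
(\{v_1\},\{e_2\})\ \subset\ (\{v_1,v_2\},\{e_2,e_3\})\ \subset\ (V,\{e_2,e_3,e_5\}).
\end{equation}
The three species thus have orders $0$, $1$ and $2$. Direct calculation gives the response of $v_3$ to $e_2$ as
\begin{equation}
\frac{-s^2}{(s+R_{21})(s+R_{32})(s+R_{53})+R_{23}s^2}.
\end{equation}
By the Routh--Hurwitz test, the system is stable whenever the four derivatives are positive. With mass-action kinetics and dilution at rate $\mu$, the steady state satisfies
\begin{equation}
\bar x_3=\frac{k_4}{k_5+\mu}-\frac{\mu k_1-\mu^2\bar x_1}{(k_3+\mu)(k_5+\mu)},
\end{equation}
so $k_2$ enters only through $\mu^2\bar x_1$.

Now replace $e_3$ by $v_2\to\emptyset$. The smallest buffering structure containing $e_2$ is unchanged, and $k_2$ still affects only $\bar x_1$. However, $\hat\gamma_1$ now contains every species, and the order of $v_3$ drops to $1$.

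\subsubsection{A network with manifold RPA}\label{sec:manifoldex}

Reference~\cite{HGK} illustrates regulation to a manifold with the network
\begin{align}
&e_1:z_1\to z_1+x, &&e_2:z_1+z_2\to\emptyset, &&e_3:\emptyset\to z_1, &&e_4:2x\to2x+z_2,\notag\\
&e_5:x\to\emptyset, &&e_6:y\to y+z_1, &&e_7:\emptyset\to y, &&e_8:y\to\emptyset .
\end{align}
Take $P=\{e_1,e_2,e_5,e_7,e_8\}$ and $O=\{x,y\}$. A separating tower has $\dim U_j\ge3$ and $|V_j|\le2$, so every $\lambda_j\ge1$. If $\lambda_0=1$, then $V_0=\{z_1,z_2\}$ and $\lambda_1=2$. Both values are attained by $\gamma_0=\gamma_1=(\{z_1,z_2\},P)$. Hence $h_1=1$ and $h_2=3$, and the exponents are $(0,1)$.

\section{Integral feedback and finite disturbances}\label{sec:finite}

\subsection{Integrators in series}\label{sec:chain}

Each buffering structure carries linear integrators~\cite{HGK}. In a buffering tower, they are connected in series. Let $\pi_j$ delete the coordinates in $V_j$, so that $\pi_{-1}$ is the identity. Let $Q_j:W\to W/U_j$ be the quotient map. By output-completeness,
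\begin{equation}
Q_jS\bm r=\sum_{A\notin E_j}r_A\,Q_jS_A\eqqcolon\bm f_j(\pi_j\bm x)
\end{equation}
depends only on the species and parameters outside $\gamma_j$. The kernel of $\pi_{j-1}$ on $W$ is $X_{j-1}$. By Eq.~\eqref{eq:fill}, there is a linear map $L_j:\RR^{V\setminus V_{j-1}}\to W/U_j$ with $Q_j=L_j\pi_{j-1}$ on $W$. Consequently,
\begin{equation}
\frac{d}{dt}L_j\pi_{j-1}\bm x=\bm f_j(\pi_j\bm x),\qquad j=0,\dots,m-1 .
\label{eq:chain}
\end{equation}
These equations are exact for any time dependence of the parameters in $\gamma_0$. For $j\ge1$, the integrator at level $j$ is made of species that level $j-1$ already regulates.

At an admissible steady state, $D\bm f_j\,\pi_j=Q_jJ$ on $W$. This map is onto and has kernel $J^{-1}U_j=X_j$. Therefore
\begin{equation}
D\bm f_j:\pi_jW\to W/U_j\quad\text{is an isomorphism.}
\label{eq:iso}
\end{equation}

\subsection{Slow disturbances and dilution}

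Fix a kinetics and a compatibility class $\mathcal C$, that is, the positive part of a translate of $W$. Let the parameters $\bm k$ of $P$ range over a compact convex set $K$, which need not be small. Suppose that $\bar{\bm x}:K\to\mathcal C$ is a continuous branch of admissible steady states. We study
\begin{equation}
\dot{\bm x}=S\bm r\bigl(\bm x;\bm\kappa(\epsilon t)\bigr)-\mu\,\bm\phi(\bm x).
\label{eq:driven}
\end{equation}
The \emph{protocol} $\bm\kappa:[0,\infty)\to K$ is smooth, and each of its derivatives is bounded. The \emph{leak} $\bm\phi$ has smooth components $\phi_i(x_i)$ and maps $\mathcal C$ into $W$. \emph{Dilution} is the leak $\bm\phi=\bm x-\bm x^{\rm in}$, where the feed $\bm x^{\rm in}$ has the conserved totals of $\mathcal C$. If there are no conserved quantities, one may take $\bm x^{\rm in}=\bm0$, or give each species its own law of degradation.

Fix a reference value $\bm k^\circ\in K$. For small $\mu$, let $\bm x^\circ(\mu)\in\mathcal C$ be the steady state of Eq.~\eqref{eq:driven} with $\bm\kappa\equiv\bm k^\circ$ that continues $\bar{\bm x}(\bm k^\circ)$. The leak can move this reference state at first order in $\mu$. The next theorem bounds the further deviation caused by the disturbance.

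\begin{theorem}[Law of localization to order $m$]\label{thm:finite}
In the setting above, the following hold.
\begin{enumerate}
\item Suppose that $\nu(P,O)\ge m\ge1$. For each protocol and leak there are $\delta,c,C>0$ such that, if $0\le\epsilon,\mu\le\delta$, $\bm x(0)\in\mathcal C$ and $|\bm x(0)-\bar{\bm x}(\bm\kappa(0))|\le\delta$, then
\begin{equation}
|x_i(t)-x_i^\circ(\mu)|\le C\,(\epsilon+\mu+e^{-ct})^m\qquad(i\in O,\ t\ge0).
\label{eq:bound}
\end{equation}
\item Suppose that $P=\{A\}$, $O=\{i\}$ and $1\le\nu\coloneqq\nu(A,i)<\infty$. Suppose also that $k^\circ$ is interior to $K$ and that $R$ is generic there. Then Part 1 fails for $m=\nu+1$ and a suitable protocol. It fails both for $\epsilon=0$ with dilution and for $\mu=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Write $\omega(t)=\epsilon+\mu+e^{-ct}$, and let a superscript $(n)$ denote the $n$th time derivative. By Lemma~\ref{lem:track} in the Appendix, $\bm x(t)$ stays within $O(\delta)$ of the branch, and
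\begin{equation}
|\bm x^{(n)}|\le C\omega^n\qquad(1\le n\le m).
\label{eq:derivs}
\end{equation}
Choose a separating buffering tower of height $m$. By Eq.~\eqref{eq:iso}, $\pi_j\bar{\bm x}(\bm k)$ is an isolated zero of $\bm f_j$ in $\pi_j\mathcal C$. As $\bm f_j$ does not involve $\bm k$ and $K$ is connected, this zero is the same for all $\bm k\in K$. So $\pi_j\bm x(t)$ and $\pi_j\bm x^\circ$ are both within $O(\delta)$ of it, for $0\le j<m$.

Put $\bm y_j=\pi_j(\bm x-\bm x^\circ)\in\pi_jW$. Subtract the steady-state equation of $\bm x^\circ$ from Eq.~\eqref{eq:driven} and apply $Q_j$. This gives
\begin{equation}
T_j\,\bm y_j=L_j\bigl(\dot{\bm y}_{j-1}+\mu\,\Delta_j\,\bm y_{j-1}\bigr),\qquad
T_j\coloneqq\int_0^1D\bm f_j(\pi_j\bm x^\circ+\theta\bm y_j)\,d\theta\,\Big|_{\pi_jW}.
\label{eq:recursion}
\end{equation}
Here $\Delta_j$ is diagonal, with entries $\int_0^1\phi_i'(x_i^\circ+\theta(x_i-x_i^\circ))\,d\theta$ for $i\notin V_{j-1}$. For small $\delta$, Eq.~\eqref{eq:iso} shows that $T_j$ has a uniformly bounded inverse. Both $T_j^{-1}$ and $\Delta_j$ are smooth functions of $(\bm x,\bm x^\circ)$ on a compact set. By Eq.~\eqref{eq:derivs}, their $n$th time derivatives are $O(\omega^n)$ for $0\le n\le m$.

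We claim that
\begin{equation}
|\bm y_j^{(n)}|\le C\omega^{n+j+1}\qquad(j\ge-1,\ n\ge0,\ n+j+1\le m).
\end{equation}
For $j=-1$, this is Eq.~\eqref{eq:derivs} together with the boundedness of $\bm x$. To pass from $j-1$ to $j$, multiply Eq.~\eqref{eq:recursion} by $T_j^{-1}$, differentiate $n$ times by the Leibniz rule, and use $\mu\le\omega$. The case $j=m-1$, $n=0$ gives Eq.~\eqref{eq:bound}, because $O\cap V_{m-1}=\emptyset$.

\emph{Part 2, dilution.} Let $\bar{\bm x}(k,\mu)$ be the steady state with dilution. Differentiating its equation gives
\begin{equation}
\frac{\partial\bar x_i}{\partial k_A}=G_{iA}\bigl(\mu;R(k,\mu)\bigr)\frac{\partial r_A}{\partial k_A},
\label{eq:dilsens}
\end{equation}
where $R(k,\mu)$ is evaluated at that steady state. By Eq.~\eqref{eq:cramer} and genericity, $G_{iA}(s;R)=s^\nu g(s,R)$, with $g$ continuous and nonzero near $(0,R(k^\circ,0))$. Fix $k\ne k^\circ$ close to $k^\circ$. Integrating Eq.~\eqref{eq:dilsens} shows that $|\bar x_i(k,\mu)-x_i^\circ(\mu)|$ is at least a positive multiple of $\mu^\nu$. For the constant protocol $\kappa\equiv k$, this contradicts Eq.~\eqref{eq:bound} with $m=\nu+1$, as $t\to\infty$ and $\mu\to0$.

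\emph{Part 2, drift.} Let $\mu=0$. Choose $\kappa(\tau)=k^\circ+(\tau-1)^\nu/\nu!$ near $\tau=1$, and start at $\bar{\bm x}(\kappa(0))$. At time $t=1/\epsilon$, put $\bm\zeta_0=\bm x-\bm x^\circ$, $\bm\zeta_n=\bm x^{(n)}$ for $n\ge1$, and $a=\max_{0\le n\le\nu}|\bm\zeta_n|$. Lemma~\ref{lem:track} gives $a=O(\epsilon)$ and $\bm\zeta_{\nu+1}=O(\epsilon^{\nu+1})$. The rate equation and its first $\nu$ derivatives read
\begin{align}
\bm\zeta_{n+1}&=J\bm\zeta_n+O(a^2)\qquad(0\le n<\nu),\\
\bm\zeta_{\nu+1}&=J\bm\zeta_\nu+\epsilon^\nu S_A\,\partial r_A/\partial k_A+O(a^2+\epsilon^\nu a),
\end{align}
with coefficients evaluated at the reference state. Solving from the last equation to the first gives $a\le C(\epsilon^\nu+a^2)$, so $a=O(\epsilon^\nu)$. Solving once more, and using $2\nu\ge\nu+1$, we obtain
\begin{equation}
\bm\zeta_0=-\epsilon^\nu J^{-\nu-1}S_A\,\partial r_A/\partial k_A+O(\epsilon^{\nu+1}).
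\end{equation}
By Eq.~\eqref{eq:G}, the $i$th component of the leading term is nonzero. At $t=1/\epsilon$, Eq.~\eqref{eq:bound} with $m=\nu+1$ would make this component $O(\epsilon^{\nu+1})$.
\end{proof}

The remaining exponents describe how dilution thickens the manifold of Corollary~\ref{cor:manifold}.

\begin{proposition}[Thickness of the RPA manifold]
For an admissible kinetics with generic $R$, and dilution at rate $\mu\to0$, the $l$th largest singular value of $\partial\bar{\bm x}_O/\partial\bm k_P$ lies between two positive multiples of $\mu^{\sigma_l}$. It is zero if $\sigma_l=\infty$.
\end{proposition}

\begin{proof}
The product of the $l$ largest singular values is comparable to the largest absolute value of an $l\times l$ minor. Equation~\eqref{eq:dilsens} holds for all $i$ and $A$. By Eq.~\eqref{eq:cramer} and genericity, each minor is either identically zero or comparable to $\mu^o$, where $o$ is its generic order. The product is thus comparable to $\mu^{o_l}$. Taking successive quotients gives the claim.
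\end{proof}

In Sec.~\ref{sec:manifoldex}, for instance, the outputs respond at order $1$ along their curve and at order $\mu$ across it.

\section{The cost of rejecting loads}\label{sec:cost}

The order can be as large as $\rho-1$, and the enzyme reaches this value while being stable for all increasing kinetics. Its disturbance, however, does not act on the output alone. We now consider the space of \emph{loads},
\begin{equation}
Z\coloneqq S\,\RR^P\cap\RR^O,\qquad d\coloneqq\dim Z .
\end{equation}
If $P$ contains, for each output, a reaction that changes only that output, then $d=|O|$.

\subsection{An Internal Model Principle and the smallest networks}

\begin{theorem}[Minimal internal model]\label{thm:size}
Suppose that $d\ge1$, that $\nu(P,O)\ge m\ge1$, and that each reaction consumes at most $p$ distinct species.
\begin{enumerate}
\item Each level $\gamma_j$ of a separating buffering tower of height $m$ carries a $d$-dimensional space $\mathcal Q_j\subset\RR^{V_j}$ of quantities conserved by the reactions of $\gamma_j$. These spaces are jointly independent modulo $\coker S$. Every nonzero $\bm q\in\mathcal Q_j$ is antithetic, meaning that it has entries of both signs. If $\coker S=0$, then $\mathcal Q_j$ is supported in $V_j\setminus V_{j-1}$.
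\item We have $p\ge2$ and
\begin{equation}
M\ \ge\ \rho\ \ge\ d+m\left(d+\left\lceil\frac{d}{p-1}\right\rceil\right).
\label{eq:size}
\end{equation}
\end{enumerate}
Conversely, for all $d,m\ge1$ and $p\ge2$, equality holds in Eq.~\eqref{eq:size} for some network with $|O|=d$ that satisfies these hypotheses. It can be chosen to have at most $p$ reactant molecules per reaction and an admissible mass-action kinetics.
\end{theorem}

Linear control theory asks for $md$ integrators. The further $m\lceil d/(p-1)\rceil$ species are the price of making them from reactions with unknown rate laws. For bimolecular reactions, the total is $2md$ species besides the outputs.

\begin{proof}
Take a separating buffering tower. For every $j$, we have $Z\subset U_j$, and the vectors of $Z$ vanish on $V_j$.

\emph{Part 1.} Let $U_j'$ be the projection of $U_j$ to $\RR^{V_j}$. The projection kills $Z$, so $\dim U_j'\le\dim X_j-d$. The vectors $\bm q\in\RR^{V_j}$ orthogonal to $U_j$ define linear forms on $X_j$, whose common kernel $X_j\cap U_j'$ has codimension at least $d$. Choose a $d$-dimensional space $\mathcal Q_j$ of such vectors, of which only $\bm0$ is orthogonal to $X_j$.

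For $j'>j$, the space $\mathcal Q_{j'}$ is orthogonal to $X_j\subset U_{j'}$. Suppose that $\sum_j\bm q_j$ is orthogonal to $W$, with $\bm q_j\in\mathcal Q_j$. Testing it on $X_0,X_1,\dots$ in turn shows that all $\bm q_j$ vanish. This proves independence.

Suppose that $\bm q\in\mathcal Q_j$ has nonnegative entries. For $A\in E_j$, we have $\bm q\cdot S_A=0$. For $A\notin E_j$, output-completeness and Eq.~\eqref{eq:consume} give $\bm q\cdot S_A\ge0$. The steady-state flux $\bar{\bm r}$ is positive and $S\bar{\bm r}=\bm0$. Hence $\bm q^\top S=\bm0$, and so $\bm q=\bm0$. The same applies to $-\bm q$. Finally, if $\coker S=0$, then $\mathcal Q_j$ is orthogonal to $X_{j-1}=\RR^{V_{j-1}}$.

\emph{Part 2.} We may assume $p\ge1$. Fix $j$, and let $\varpi$ be the projection to the coordinates in $V_j\setminus V_{j-1}$. Put
\begin{equation}
n_j\coloneqq\dim X_j-\dim X_{j-1}=\dim\varpi X_j,\qquad t\coloneqq\dim\varpi U_j .
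\end{equation}
The subspace $X_{j-1}\oplus Z$ of $U_j$ is killed by $\varpi$, and $\dim U_j=\dim X_j$. Thus $t\le n_j-d$.

Consider the vector
\begin{equation}
\bm y\coloneqq\sum_{A\in E_j}\bar r_A\,\varpi S_A=-\sum_{A\notin E_j}\bar r_A\,\varpi S_A .
\end{equation}
For $A\notin E_j$, the vector $\varpi S_A$ is nonnegative. So $\bm y\le\bm0$, and the support of $\bm y$ contains the supports of all these vectors. By Carath\'eodory's theorem for cones, $\bm y=\sum_{A\in I}c_A\varpi S_A$ for some $I\subset E_j$, with $c_A>0$ and linearly independent vectors $\varpi S_A$. In particular, $|I|\le t$.

Let $D$ be the union of the supports of $\varpi S_A$ for $A\in I$. Every $i\in D$ is consumed by a reaction of $I$, since otherwise $y_i>0$. Hence $|D|\le p|I|$. As $D$ contains the support of $\bm y$, we have $\varpi W\subset\varpi U_j+\RR^D$. The two summands share $|I|$ independent vectors. Therefore
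\begin{equation}
n_j\le\dim\varpi W\le t+|D|-|I|\le t+(p-1)|I|\le pt\le p\,(n_j-d).
\end{equation}
It follows that $p\ge2$ and $n_j\ge d+\lceil d/(p-1)\rceil$. Since $X_{m-1}\oplus Z\subset W$, we have $\rho\ge d+\sum_jn_j$, which gives Eq.~\eqref{eq:size}.

\emph{Sharpness.} Divide the outputs into $\lceil d/(p-1)\rceil$ groups of size at most $p-1$. By taking a disjoint union of networks, it suffices to treat one group, that is, $d\le p-1$. Use the $d+m(d+1)$ species $x_l$, $a_{j,l}$ and $b_j$, where $1\le l\le d$ and $0\le j<m$. The reactions and their mass-action constants are
\begin{equation}
\begin{aligned}
&\emptyset\xrightarrow{m+1}x_l, && a_{0,l}+x_l\xrightarrow{1}a_{0,l},\\
&x_l\xrightarrow{\theta_j}x_l+a_{j,l},\qquad && a_{j+1,l}\xrightarrow{1}a_{j+1,l}+a_{j,l}\quad(j\le m-2),\\
&\emptyset\xrightarrow{\beta_j}b_j, && b_j+a_{j,1}+\dots+a_{j,d}\xrightarrow{\eta}\emptyset .
\end{aligned}
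\label{eq:network}
\end{equation}
Here $\theta_j=\binom{m+1}{j+2}$, $\beta_j=\theta_j+1$ for $j\le m-2$, and $\beta_{m-1}=\theta_{m-1}$. The outputs are the $x_l$, and $P$ consists of their inflows. There is a steady state with $\bar x_l=1$, $\bar a_{j,l}=\alpha_j$ and $\bar b_j=\beta_j/(\eta\alpha_j^d)$, where $\alpha_0=m+1$ and $\alpha_j=1$ for $j\ge1$.

In the variables $x_l$, $z_{j,l}=a_{j,l}-b_j$ and $b_j$, the linearization is
\begin{align}
\delta\dot x_l&=-(m+1)\,\delta x_l-\delta z_{0,l}-\delta b_0,\notag\\
\delta\dot z_{j,l}&=\theta_j\,\delta x_l+\delta z_{j+1,l}+\delta b_{j+1},\\
\delta\dot b_j&=-\eta\alpha_j^d\,\delta b_j-\frac{\beta_j}{\alpha_j}\sum_l(\delta z_{j,l}+\delta b_j),\notag
\end{align}
where variables with level $m$ are absent. The constant $\eta$ occurs only on the diagonal of the $b$-block. As $\eta\to\infty$, there are $m$ eigenvalues asymptotic to $-\eta\alpha_j^d$. Dividing the characteristic polynomial by $\eta^m$ shows that the others converge to the eigenvalues of the $(x,z)$-block. That block consists of $d$ copies of a matrix with characteristic polynomial
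\begin{equation}
s^{m+1}+(m+1)s^m+\sum_{j=0}^{m-1}\theta_js^{m-1-j}=(s+1)^{m+1}.
\end{equation}
So for large $\eta$ the kinetics is admissible. The full Jacobian is then invertible, which also gives $\rho=M$.

Let $V_j$ consist of the $a_{n,l}$ and $b_n$ with $n\le j$. Let $E_j$ consist of $P$ and all reactions with a reactant in $V_j$. Then $U_j$ is spanned by $\RR^O$, by $\RR^{V_{j-1}}$, and by the stoichiometric vector of the annihilation at level $j$. Its dimension is $d+j(d+1)+1=|V_j|$. This is a separating buffering tower of height $m$, so $\nu(P,O)\ge m$.
\end{proof}

\subsection{Loss of kinetics-independent stability}

For $m=d=1$, the network~\eqref{eq:network} is an antithetic controller whose sensing species removes the output; compare Ref.~\cite{Filo}. Its positive steady states are stable for every kinetics with positive derivatives. To see this, let $c_1,c_2$ be the derivatives of the removal rate with respect to $x$ and $a$. Let $c_3$ be the derivative of the sensing rate, and $c_4,c_5$ those of the annihilation rate with respect to $a$ and $b$. The characteristic polynomial is
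\begin{equation}
s(s+c_1)(s+c_4+c_5)+c_2c_3(s+c_5),
\end{equation}
which passes the Routh--Hurwitz test. At second order, no network has this property.

\begin{theorem}[Second-order load rejection is conditionally stable]\label{thm:unstable}
Suppose that $\bm u_i\in S\,\RR^P$ and $\nu(P,i)\ge2$. Given any admissible kinetics and $\beta\ge1$, define
\begin{equation}
\bm r^\beta(\bm x)\coloneqq\bm r(x_1,\dots,x_i/\beta,\dots,x_M).
\end{equation}
Consider its steady state obtained from $\bar{\bm x}$ by multiplying $\bar x_i$ by $\beta$. This state is unstable for all sufficiently large $\beta$. At the smallest $\beta$ for which it is not admissible, the Jacobian has a pair of nonzero imaginary eigenvalues.
\end{theorem}

The deformation preserves mass-action, Michaelis--Menten and Hill kinetics, so the instability occurs within each of these classes. The proof adapts the root-locus fact that a feedback loop with three integrators is unstable at low gain. Diagonal rescaling as a route to oscillation in reaction networks is used in Ref.~\cite{Vassena}.

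\begin{proof}
As $\bm u_i\in W$, the new Jacobian on $W$ is $J_\beta=J\bigl(1-(1-\beta^{-1})\bm u_i\bm u_i^\top\bigr)$. Put $g(s)=\bm u_i^\top(s-J)^{-1}\bm u_i$. The determinant formula for a rank-one update, with $(s-J)^{-1}J=s(s-J)^{-1}-1$, gives
\begin{equation}
\det(s-J_\beta)=\beta^{-1}\det(s-J)\,\bigl[1+(\beta-1)\,s\,g(s)\bigr].
\label{eq:locus}
\end{equation}
The function $g$ is a linear combination of the $G_{iA}$ with $A\in P$, so it is $O(s^2)$. It is not zero, because $sg(s)\to1$ as $s\to\infty$. Hence $g(s)=cs^n(1+O(s))$ with $c\ne0$ and $n\ge2$.

Substitute $s=(\beta-1)^{-1/(n+1)}\zeta$. As $\beta\to\infty$, the bracket in Eq.~\eqref{eq:locus} converges locally uniformly to $1+c\zeta^{n+1}$. This polynomial has at least three roots, equally spaced on a circle, so one lies in the open right half-plane. By Rouch\'e's theorem, $J_\beta$ has an eigenvalue there for all large $\beta$. By continuity, it has an eigenvalue on the imaginary axis at the first $\beta$ where admissibility fails. Setting $s=0$ in Eq.~\eqref{eq:locus} shows that this eigenvalue is not zero.
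\end{proof}

\section{Conclusions}\label{sec:concl}

Kinetics-independent RPA is the first level of a hierarchy. Near stable steady states, towers of subnetworks determine the generic exponents with which slow drift and dilution let a disturbance reach the outputs. This supports, beyond constant disturbances, the thesis of Ref.~\cite{HGK} that robust adaptation is topological. For loads, the same towers give the exact number of species that each order requires, and from the second order on, stability must depend on the kinetics.

Our results concern deterministic dynamics near a stable branch and disturbances of rate parameters. Special rate laws may adapt to a higher order than generic ones, and Eq.~\eqref{eq:size} does not restrict such kinetics-dependent designs. It remains to be seen how much of a tower survives molecular noise, and how often towers of height two or more occur in metabolic and signaling networks. Corollary~\ref{cor:alg} makes the second question computationally accessible.

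\appendix

\section{Tracking a slowly moving steady state}

The first estimate below is standard for slowly varying systems~\cite{Khalil}. We include the proof because we also need bounds on derivatives.

\begin{lemma}\label{lem:track}
Consider Eq.~\eqref{eq:driven}, fix $m\ge1$, and put $\bm z(t)=\bm x(t)-\bar{\bm x}(\bm\kappa(\epsilon t))$. There are $\delta,c,C>0$ such that, if $\bm x(0)\in\mathcal C$ and $\epsilon,\mu,|\bm z(0)|\in[0,\delta]$, then the solution exists for all $t\ge0$ and
\begin{equation}
|\bm z(t)|\le C(|\bm z(0)|+\epsilon+\mu),\qquad
|\bm x^{(n)}(t)|\le C(\epsilon+\mu+e^{-ct})^n\quad(1\le n\le m).
\end{equation}
\end{lemma}

\begin{proof}
By the implicit function theorem, $\bar{\bm x}(\bm k)$ is smooth. Let $\Pi(\bm k)$ solve $\Pi J+J^\top\Pi=-1$ on $W$. It is smooth and uniformly positive definite on $K$. While $\bm z$ is small, $\dot{\bm z}=J\bm z+O(|\bm z|^2+\epsilon+\mu)$, and so
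\begin{equation}
\frac{d}{dt}\,\bm z^\top\Pi\bm z\le-|\bm z|^2+C\bigl(|\bm z|^3+\epsilon|\bm z|^2+(\epsilon+\mu)|\bm z|\bigr)
\le-\tfrac12|\bm z|^2+C'(\epsilon+\mu)^2 .
\end{equation}
For small $\delta$, this proves the first estimate and keeps the solution in a compact subset of $\mathcal C$.

Let $\mathcal J(t)$ be the Jacobian on $W$ of the right side of Eq.~\eqref{eq:driven} along the solution. It differs from $J(\bm\kappa(\epsilon t))$ by $O(\delta)$. The same quadratic form shows that the propagator of $\dot{\bm\xi}=\mathcal J(t)\bm\xi$, from time $t'$ to $t\ge t'$, has norm at most $Ce^{-c_0(t-t')}$ for some $c_0>0$. Put $c=c_0/(m+1)$ and $\omega(t)=\epsilon+\mu+e^{-ct}$.

Differentiating Eq.~\eqref{eq:driven} $n$ times gives $\bm x^{(n+1)}=\mathcal J\bm x^{(n)}+\bm g_n$. By the chain rule, $\bm g_n$ is a finite sum of terms bounded by $C\epsilon^{n_0}|\bm x^{(n_1)}|\cdots|\bm x^{(n_a)}|$, where $n_0+\dots+n_a=n$ and $1\le n_1,\dots,n_a<n$. By induction on $n$, $|\bm g_n|\le C\omega^n$. The initial value $\bm x^{(n)}(0)$ is bounded, and $\omega(t')\le e^{c(t-t')}\omega(t)$ for $t'\le t$. Variation of constants now gives
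\begin{equation}
|\bm x^{(n)}(t)|\le Ce^{-c_0t}+C\omega(t)^n\int_0^te^{-(c_0-nc)(t-t')}dt'\le C'\omega(t)^n ,
\end{equation}
because $nc<c_0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{OM16} T.~Okada and A.~Mochizuki, Law of localization in chemical reaction networks, Phys. Rev. Lett. \textbf{117}, 048101 (2016).
\bibitem{OM17} T.~Okada and A.~Mochizuki, Sensitivity and network topology in chemical reaction systems, Phys. Rev. E \textbf{96}, 022322 (2017).
\bibitem{HGK} Y.~Hirono, A.~Gupta, and M.~Khammash, Complete characterization of robust perfect adaptation in biochemical reaction networks, arXiv:2307.07444 (2023).
\bibitem{BF18} B.~Brehm and B.~Fiedler, Sensitivity of chemical reaction networks: a structural approach. 3. Regular multimolecular systems, Math. Methods Appl. Sci. \textbf{41}, 1344 (2018).
\bibitem{YHOM24} Y.~Yamauchi, A.~Hishida, T.~Okada, and A.~Mochizuki, Finding regulatory modules of chemical reaction systems, Phys. Rev. Research \textbf{6} (2024).
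\bibitem{KTV} A.~Kuhrs, M.~L.~Telek, and N.~Vassena, Layered mixed matrices and reaction networks, arXiv:2609.05100 (2026).
\bibitem{Avram} F.~Avram, Okada--Mochizuki buffering lattices and strain invasion in epidemic reaction networks, arXiv:2611.35346 (2026).
\bibitem{QDV} Y.~Qian and D.~Del Vecchio, Realizing `integral control' in living cells: how to overcome leaky integration due to dilution?, J. R. Soc. Interface \textbf{15}, 20170902 (2018).
\bibitem{FW76} B.~A.~Francis and W.~M.~Wonham, The internal model principle of control theory, Automatica \textbf{12}, 457 (1976).
\bibitem{Ingalls} B.~P.~Ingalls, A frequency domain approach to sensitivity analysis of biochemical networks, J. Phys. Chem. B \textbf{108}, 1143 (2004).
\bibitem{DUR08} T.~Drengstig, H.~R.~Ueda, and P.~Ruoff, Predicting perfect adaptation motifs in reaction kinetic networks, J. Phys. Chem. B \textbf{112}, 16752 (2008).
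\bibitem{Fjeld} G.~Fjeld, K.~Thorsen, T.~Drengstig, and P.~Ruoff, Performance of homeostatic controller motifs dealing with perturbations of rapid growth and depletion, J. Phys. Chem. B \textbf{121}, 6097 (2017).
\bibitem{MvdW} K.~Murota and J.~W.~van der Woude, Structure at infinity of structured descriptor systems and its applications, SIAM J. Control Optim. \textbf{29}, 878 (1991).
\bibitem{Murota} K.~Murota, \emph{Matrices and Matroids for Systems Analysis} (Springer, 2000).
\bibitem{Reissig} G.~Rei{\ss}ig, On the maximum rank of Toeplitz block matrices of blocks of a given pattern, Proc. MTNS (2004), arXiv:1305.4277.
\bibitem{BGK16} C.~Briat, A.~Gupta, and M.~Khammash, Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks, Cell Syst. \textbf{2}, 15 (2016).
\bibitem{Aoki} S.~K.~Aoki, G.~Lillacci, A.~Gupta, A.~Baumschlager, D.~Schweingruber, and M.~Khammash, A universal biomolecular integral feedback controller for robust perfect adaptation, Nature \textbf{570}, 533 (2019).
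\bibitem{GK22} A.~Gupta and M.~Khammash, Universal structural requirements for maximal robust perfect adaptation in biomolecular networks, Proc. Natl. Acad. Sci. USA \textbf{119}, e2207802119 (2022).
\bibitem{Alexis} E.~Alexis, C.~C.~Schulte, L.~Cardelli, and A.~Papachristodoulou, Regulation strategies for two-output biomolecular networks, bioRxiv 2022.02.28.482258 (2022).
\bibitem{Frank} A.~Frank, A weighted matroid intersection algorithm, J. Algorithms \textbf{2}, 328 (1981).
\bibitem{HOMH} Y.~Hirono, T.~Okada, H.~Miyazaki, and Y.~Hidaka, Structural reduction of chemical reaction networks based on topology, Phys. Rev. Research \textbf{3}, 043123 (2021).
\bibitem{Filo} M.~Filo, M.~Hou, and M.~Khammash, A hidden proportional feedback mechanism underlies enhanced dynamic performance and noise rejection in sensor-based antithetic integral control, bioRxiv (2023).
\bibitem{Vassena} N.~Vassena, Mass action systems: two criteria for Hopf bifurcation without Hurwitz, SIAM J. Appl. Math. \textbf{85} (2025).
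\bibitem{Khalil} H.~K.~Khalil, \emph{Nonlinear Systems}, 3rd ed. (Prentice Hall, 2002), Sec.~9.6.
\end{thebibliography}

\end{document}
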